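\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\myprob}{\textsc{IsConstrained-SD-Eff}}
\newcommand{\nae}{\textsc{Monotone-NAE-3SAT}}
\newtcolorbox{problembox}[1][]{title=#1,colframe=black,coltitle=white,
  colback=gray!10,sharp corners}

\title{The Limits of Smart Lotteries in School Choice:\\
Hardness for the Exact Deferred Acceptance Lottery\\
and a Dichotomy for Short Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When schools have coarse priorities, the Deferred Acceptance (DA) algorithm with random tie-breaking may be stochastically dominated by another lottery over stable matchings. Aziz, Bir\'o, Cs\'aji and Demeulemeester proved that it is coNP-complete to decide whether a given ex-post stable random matching admits no such improvement, even with unit capacities and preference lists of length three. Their hard random matching is the average of three specially chosen matchings, and only two students can gain. We prove coNP-completeness for the \emph{exact} DA lottery, even when its probabilities are supplied, and with an extreme gap. For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish a DA lottery that cannot be improved at all from one in which a $1-\varepsilon$ fraction of the students can have their first-choice probability raised from at most $\varepsilon$ to at least $1-\varepsilon$, without harming anyone or losing ex-post stability. This holds for lists of length two with capacities at most two, and for lists of length three with unit capacities. For general ex-post stable random matchings we obtain a complete dichotomy in the list lengths. The problem is coNP-complete with unit capacities, two schools per student and three applicants per school, and it is solvable in polynomial time if either of the last two bounds is lowered.
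\end{abstract}

\section{Introduction}

In school choice, students rank schools strictly, while schools sort their applicants into a few priority classes. The usual procedure breaks the ties by lottery and runs the Deferred Acceptance (DA) algorithm \cite{GS}. We call the resulting matrix of admission probabilities the \emph{DA lottery}. Each realized matching is stable, but the procedure can waste welfare, both after the draw \cite{EE} and in expectation \cite{BM}.

Aziz, Bir\'o, Cs\'aji and Demeulemeester \cite{ABCD} proposed to recover the expected loss by a \emph{smart lottery}. Their mechanism starts from the DA lottery, or from an estimate of it, and looks for a lottery over stable matchings that is at least as good for every student in the sense of stochastic dominance (sd). Among these it selects one of least average rank. A lottery over stable matchings for which no strict improvement of this kind exists is \emph{constrained-sd-efficient}. The following example shows the source of the gains that we study.

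\begin{example}\label{ex:basic}
There are six students and four schools with one seat each. Brackets denote ties.
\[
\begin{array}{lll@{\qquad\qquad}ll}
1: s_1\succ s_3 & 3: s_3\succ s_4 & 5: s_1 & s_1: [1,5] & s_3: 4\succ 1\succ 3\\
2: s_2\succ s_4 & 4: s_4\succ s_3 & 6: s_2 & s_2: [2,6] & s_4: 3\succ 2\succ 4
\end{array}
\]
If student 1 loses the draw at $s_1$, she displaces 3, who displaces 4, who in turn displaces 1. In the terminology of Kesten \cite{Kesten}, she is an interrupter. The same happens if student 2 loses at $s_2$. So the DA lottery gives students 3 and 4 their first choices with probability $1/4$. If one coin decides both draws, so that 1 and 2 win together, this probability becomes $1/2$, and the probabilities of the other students do not change.
\end{example}

The main theorem of \cite{ABCD} (their Theorem~2) states that testing constrained-sd-efficiency is coNP-complete, even with unit capacities and preference lists of length at most three. Their Theorem~3 adds that the random matching may be taken to be an average of DA outcomes. Three questions remain. First, the tie-breakings in that average are chosen by the reduction, whereas the mechanism starts from uniformly random ones. Is the problem hard for the lottery that is actually used? Second, only two students can gain in their instances. Can large improvements at least be found efficiently? Third, how short must the lists be for the problem to become easy?

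\subsection*{Contributions}

\paragraph{The DA lottery.}
We show that the problem is coNP-complete when the input is the exact DA lottery, under single or multiple tie-breaking (Theorem~\ref{thm:main}). Computing this lottery is hard in general \cite{ABB,ABCD}, but that is not the cause: our reduction computes it and includes it in the input. Moreover, it is NP-hard to distinguish the case in which nobody can gain from the case in which almost every student can move from almost never to almost always receiving her first choice. The theorem holds for lists of length two with capacities at most two. It also holds under the restrictions of \cite{ABCD}, that is, for lists of length three with unit capacities.

Two further results come from the same construction. For lists of length at most $\ell$, in markets where every stable matching assigns everyone, leaving the DA lottery unchanged attains the best possible approximation ratio for the average rank, namely $\ell$, unless $\mathrm{P}=\mathrm{NP}$ (Corollary~\ref{cor:approx}). The test also stays hard, under randomized reductions, when the DA lottery is estimated from sufficiently many independent random draws (Theorem~\ref{thm:sample}).

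\paragraph{Short lists.}
For general ex-post stable random matchings, we prove coNP-completeness with unit capacities, two schools per student and three applicants per school (Theorem~\ref{thm:short}). The reduction in \cite{ABCD} uses three schools per student and a school with unboundedly many applicants. Both of our bounds are best possible unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:easy}), which settles the complexity for every pair of bounds on the list lengths.

\section{Related Work}

The closest work is \cite{ABCD}, from which we take the model and the problem. Our proof of Theorem~\ref{thm:short} also borrows two devices from their reduction: full schools freeze most of the probabilities, and a trading cycle is obstructed by students who must all receive their first choice. Aziz, Bir\'o, Cs\'aji and Pourmiri \cite{ABCP} show that testing ex-post stability is NP-complete. In our problem ex-post stability of the input is guaranteed, and only its efficiency is in question.

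Several neighbouring problems are tractable. Erdil and Ergin \cite{EE} test in polynomial time whether a deterministic stable matching is Pareto-dominated by another. Bogomolnaia and Moulin \cite{BM} characterize unconstrained sd-efficiency by an acyclicity condition, and Kesten and \"Unver \cite{KU} characterize efficiency within the smaller class of ex-ante stable lotteries. Irving, Manlove and O'Malley \cite{IMO} find a largest weakly stable one-to-one matching in polynomial time when the lists on one side have length at most two. Theorem~\ref{thm:short} shows that this restriction does not help for our problem.

More recently, Okumura \cite{Okumura} showed that some ex-ante stable lottery treats equals equally and is undominated by ex-post stable lotteries. Cs\'aji and Pej\'o \cite{CP} improve on Random Serial Dictatorship by correlating its draws. Neither paper proves hardness of improving a given lottery.

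Our main reduction draws on circuit complexity. The correspondence between stable matchings and comparator circuits is due to Mayr and Subramanian \cite{MS}; see also Cook, Filmus and L\^e \cite{CFL}. We evaluate a formula by Barrington's permutation branching programs \cite{Barrington}. Masking the intermediate states of such a program by randomness is an idea from cryptography, going back to Kilian \cite{Kilian}. We use a mask to make the admission probabilities computable, and we have to build it from comparators, which cannot copy a value.

\section{Preliminaries}

A \emph{market} has a set $N$ of students, a set $S$ of schools, and a set $E\subseteq N\times S$ of acceptable pairs. Student $i$ ranks her acceptable schools by a strict order $\succ_i$ and prefers each of them to being unassigned. School $s$ has a capacity $c[s]\ge1$ and a weak priority order $\succsim_s$ over its set $A(s)$ of \emph{applicants}, the students who list it. A \emph{matching} $M$ gives each student at most one acceptable school $M(i)$ and respects the capacities. We identify it with its incidence vector in $\{0,1\}^E$. A \emph{random matching} is a convex combination of matchings. The $j$-th school on a list has \emph{rank} $j$, and being unassigned has rank $|S|+1$.

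\subsection{Stability and Efficiency}

A matching $M$ is \emph{weakly stable} if, whenever $s\succ_i M(i)$, school $s$ is full and all its students have priority at least that of $i$. A convex combination of weakly stable matchings is \emph{ex-post stable}. A random matching $q$ \emph{weakly sd-dominates} $p$ if
\[
\sum_{s'\succsim_i s}q(i,s')\ \ge\ \sum_{s'\succsim_i s}p(i,s')\qquad\text{for all }(i,s)\in E,
\]
and it \emph{sd-dominates} $p$ if in addition $q\ne p$. An ex-post stable $p$ is \emph{constrained-sd-efficient} if no ex-post stable random matching sd-dominates it.

\begin{problembox}[\myprob]
\textbf{Input:} A market, and the rational entries of an ex-post stable random matching $p$.

\textbf{Question:} Is $p$ constrained-sd-efficient?
\end{problembox}

As in \cite{ABCD}, the stated properties of $p$ are promised and need not be verified. The problem is in coNP \cite[Theorem~2]{ABCD}, so only hardness has to be shown below. In the associated \emph{optimization problem}, one minimizes the expected average rank over the ex-post stable random matchings that weakly sd-dominate $p$.

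\subsection{Tie-Breaking}

For strict priorities, student-proposing DA returns the stable matching that is best for every student, regardless of the order of the proposals \cite{GS}. A \emph{DA outcome} of a market is the output of DA after the ties have been broken in some way. It is weakly stable. Under \emph{single} tie-breaking, all schools break their ties by one uniformly random order of the students. Under \emph{multiple} tie-breaking, they use independent uniformly random orders. The \emph{DA lottery} is the expected outcome. The two rules give the same distribution of outcomes in all the markets that we construct for Section~\ref{sec:DA}.

\section{Theoretical Results}\label{sec:theory}

This section states our results and gives the short proofs. The reductions are in Appendix~\ref{app:proofs}.

\subsection{Improving the DA Lottery}\label{sec:DA}

We begin with a certificate of efficiency, an analogue of the easy direction of the ordinal efficiency welfare theorem \cite{McLennan}. Call utilities $u_i(s)$ \emph{consistent} if they are positive and strictly decrease along each student's list. The \emph{welfare} of a random matching $p$ is $\sum_{(i,s)\in E}u_i(s)p(i,s)$.

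\begin{lemma}\label{lem:welfare}
If all DA outcomes have the same welfare for some consistent utilities, then every convex combination of DA outcomes is constrained-sd-efficient.
\end{lemma}
\begin{proof}
Let $U$ be the common welfare. A weakly stable matching $M$ remains stable when each school breaks its ties in favour of the students it holds in $M$. The DA outcome for this tie-breaking is at least as good for every student, so $M$ has welfare at most $U$. Hence every ex-post stable random matching has welfare at most $U$. On the other hand, sd-domination strictly increases welfare.
\end{proof}

We consider two classes of markets.
\begin{itemize}
\item[(A)] Students list at most two schools. Schools have at most two seats and at most four applicants.
\item[(B)] Students list at most three schools. Schools have one seat and at most three applicants.
\end{itemize}

\begin{theorem}\label{thm:main}
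Fix $\varepsilon\in(0,1/2)$ and one of the classes (A) and (B). Given a market of this class together with its exact DA lottery $p$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(i)] Some ex-post stable $q$ sd-dominates $p$, and at least $(1-\varepsilon)|N|$ students receive their first choice with probability at most $\varepsilon$ under $p$ and at least $1-\varepsilon$ under $q$.
\item[(ii)] $p$ is constrained-sd-efficient.
\end{enumerate}
In particular, \myprob\ is coNP-complete in each class, even if $p$ is the exact DA lottery. This holds for both single and multiple tie-breaking.
\end{theorem}

The idea is to lengthen the cycle of Example~\ref{ex:basic} until it contains almost all students. The cycle is set off whenever one of several independent rare rejections $t_1,\dots,t_L$ occurs, so its students want these rejections to coincide. Another student gains whenever one of the rejections $t'_1,\dots,t'_L$ occurs, in the sense that she then occupies a seat that would otherwise stay empty. Total welfare is therefore higher when the $t'_j$ are spread out. We connect $t_j$ to $t'_j$ through a circuit for a formula. If the formula is unsatisfiable, then $t_j=t'_j$ in every draw, the two effects cancel, and Lemma~\ref{lem:welfare} applies. A single satisfying assignment lets us correlate the $t_j$ while keeping the $t'_j$ independent. The main difficulty is that $p$ must be computable in polynomial time, so it must not reveal whether the formula is satisfiable.

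The gap determines the approximability of the optimization problem.

\begin{corollary}\label{cor:approx}
Fix an integer $\ell\ge2$ and $\delta>0$. Consider markets with preference lists of length at most $\ell$ and capacities at most two, in which every weakly stable matching assigns all students, each given with its DA lottery $p$. Returning $p$ is an $\ell$-approximation for the optimization problem, and computing an $(\ell-\delta)$-approximation is NP-hard.
\end{corollary}

The experiments in \cite{ABCD} start from an average of randomly sampled DA outcomes. The test is hard for such inputs too, although we claim no gap in this case. The problem \nae\ is defined in the appendix.

\begin{theorem}\label{thm:sample}
For each of the classes (A) and (B), there are a constant $C$ and a polynomial-time map from instances $\varphi$ of \nae\ to markets of the class with the following property. Let $\hat p$ be the average of $T\ge C|E|$ DA outcomes for independent random tie-breakings, single or multiple. If $\varphi$ is unsatisfiable, then $\hat p$ is always constrained-sd-efficient. If $\varphi$ is satisfiable, then with probability at least $9/10$ it is not.
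\end{theorem}

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm tests the average of $C|E|$ random draws correctly with probability at least $9/10$ in every market of the class.

\subsection{A Dichotomy for Short Lists}

When $p$ need not be the DA lottery, lists of length two and unit capacities can be imposed together.

\begin{theorem}\label{thm:short}
\myprob\ is coNP-complete, even if every student lists at most two schools, every school has one seat, at most three applicants and at most two priority classes, and $p$ is the average of three DA outcomes, each obtained by breaking all ties with one order of the students.
\end{theorem}

In the markets of Theorems~\ref{thm:main} and~\ref{thm:short}, each school $s$ has at most $c[s]+2$ applicants. With one applicant fewer, stability no longer restricts the optimal improvement.

\begin{theorem}\label{thm:easy}
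\myprob\ and the optimization problem are solvable in polynomial time if every student lists at most one school, or if $|A(s)|\le c[s]+1$ for every school $s$.
\end{theorem}
\begin{proof}
In the first case, every weakly stable matching assigns $\min\{c[s],|A(s)|\}$ students to each school $s$, and so has maximum size. A random matching that sd-dominates $p$ would have larger expected size. Hence $p$ is constrained-sd-efficient.

In the second case, let $q$ minimize the average rank among \emph{all} random matchings that weakly sd-dominate $p$. This is a linear program, as the bipartite matching polytope is integral. We show that every matching $M$ with positive weight in a decomposition of $q$ is weakly stable. Suppose that $s\succ_i M(i)$. Then $s$ is full in $M$, since otherwise moving $i$ to $s$ would improve $q$. So $s$ holds exactly the students $A(s)\setminus\{i\}$, and there are $c[s]$ of them. Student $i$ does worse than $s$ with positive probability under $q$, and therefore also under $p$. As $p$ is ex-post stable, some weakly stable $M'$ has $s\succ_i M'(i)$. In $M'$, school $s$ is full and again holds $A(s)\setminus\{i\}$. All these students therefore have priority at least that of $i$, as required.

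Thus $q$ is ex-post stable and solves the optimization problem. Finally, $p$ is constrained-sd-efficient exactly when its average rank equals that of $q$.
\end{proof}

Theorems~\ref{thm:short} and~\ref{thm:easy} together give the classification.

\begin{corollary}
Fix integers $\ell,d\ge1$. For markets in which students list at most $\ell$ schools and schools have at most $d$ applicants, \myprob\ is solvable in polynomial time if $\ell=1$ or $d\le2$, and is coNP-complete otherwise.
\end{corollary}

\section{Conclusions}

The hardness of smart lotteries is already present for the lottery that DA produces. It persists when that lottery is known exactly, when the lists are very short, and when nearly all students could gain nearly as much as possible. These are worst-case statements, and they do not conflict with the gains found on real data in \cite{ABCD}. They do show that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method can guarantee any positive fraction of the optimal gain in average rank.

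\paragraph{Future Directions}
We have not settled the case of the exact DA lottery when the lists have length two \emph{and} all capacities are one. Theorem~\ref{thm:main} relaxes one of these conditions by one, and Theorem~\ref{thm:short} uses a different lottery. We also do not know whether the three matchings in Theorem~\ref{thm:short} can be reduced to two.

\appendix
\section{Proofs Omitted from Section~\ref{sec:theory}}\label{app:proofs}

For a statement $X$, we write $\mathbf 1[X]$ for its truth value. The first reduction starts from the following NP-complete problem \cite{Schaefer}.

\begin{problembox}[\nae]
\textbf{Input:} A nonempty family of subsets of $\{1,\dots,n\}$, each of size two or three.

\textbf{Question:} Is there a vector $y\in\{0,1\}^n$ that is non-constant on every set of the family?
\end{problembox}

Write $\varphi(y)=1$ if $y$ is such a vector, and $\varphi(y)=0$ otherwise. Complementing $y$ does not change $\varphi(y)$, and $\varphi$ vanishes on the two constant vectors. The function $\varphi$ has a formula of logarithmic depth with fan-in two. We use Barrington's theorem in the following form.

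\begin{theorem}[Barrington \cite{Barrington}]\label{thm:barr}
From a Boolean formula of depth $\Delta$ and fan-in two, one can construct, in time polynomial in $4^\Delta$ and the input size, a sequence of at most $4^\Delta$ instructions with the following property. Each instruction reads one variable and, depending on its value, applies one of two permutations of $\{1,\dots,5\}$. The composition of the applied permutations is the identity if the formula is false, and a fixed $5$-cycle if it is true.
\end{theorem}

Each instruction can be written as a fixed permutation followed by at most four \emph{conditional transpositions}, which are performed only if the variable read equals 1. Let $m\ge1$ be a polynomial upper bound on the number of conditional transpositions in the program for $\varphi$.

\subsection*{Proof of Theorem~\ref{thm:main}}

We first explain how a market simulates a network of comparators. We then build a network that tests $\varphi$, and finally connect several copies of it.

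\paragraph{From networks to markets.}
A \emph{network} is a loopless directed multigraph, possibly with cycles, whose arcs are called \emph{wires}. Its nodes are of the five kinds in Table~\ref{tab:nodes}. The two inputs of a comparator are ordered. Every output whose destination we do not specify enters a sink of its own. Let $\xi$ be the vector that assigns a bit to every coin. For fixed $\xi$, the equations in the table are monotone, so they have a least solution in $\{0,1\}$. This solution defines the \emph{values} of the wires.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Node & Inputs & Outputs & Schools and priorities\\
\midrule
coin $g$ & none & $o=\xi_g$, $\bar o=1-\xi_g$ & one seat: $[o,\bar o]$\\
zero & none & $o=0$ & one seat: $o$\\
relay & $a$ & $o=a$ & one seat: $a\succ o$\\
sink & $a$ & none & one seat: $a$\\
comparator $g$ & $a,b$ & $o^\vee=a\vee b$, $o^\wedge=a\wedge b$ & (A) two seats: $a\succ b\succ o^\wedge\succ o^\vee$\\
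 & & & (B) $g^\vee$, one seat: $a\succ b\succ o^\vee$\\
 & & & \phantom{(B)} $g^\wedge$, one seat: $b\succ o^\wedge$\\
\bottomrule
\end{tabular}
\caption{The nodes of a network and the schools that simulate them.}
\label{tab:nodes}
\end{table}

The market of a network has one student for each wire, and the schools shown in the table. Only comparators are treated differently in classes (A) and (B). A student ranks first her \emph{home}, the school in which she appears as an output. Then she ranks the schools in which she appears as an input, with $g^\vee$ before $g^\wedge$. The market belongs to the required class.

The only ties are at the coins, and they involve disjoint pairs of students. We identify $\xi$ with the tie-breaking that favours, at each coin, the output of value 0. Both single and multiple tie-breaking then make $\xi$ uniform. Let $M_\xi$ be the DA outcome for $\xi$.

\begin{claim}\label{cl:sim}
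In $M_\xi$, a wire of value 0 receives her home and a wire of value 1 receives her second choice, with one exception: in class (B), the second input of a comparator receives her third choice if the output $o^\wedge$ has value 1. Every school other than the sinks is full in $M_\xi$. Every weakly stable matching assigns all students.
\end{claim}
\begin{proof}
Let all students apply to their homes first. This fills every school other than the sinks, and rejects exactly the coin outputs of value 1. From then on, an input applies at a node exactly when she has been rejected from her home. The output of a relay, or the output $o^\vee$ of a comparator, is rejected exactly when an input has applied at that node. The output $o^\wedge$ is rejected exactly when both inputs have applied. In class (B) this holds because $b$ moves on to $g^\wedge$ exactly when both $a$ and $b$ have applied to $g^\vee$. So the set of students rejected from their homes grows as in the iteration that computes the least solution.

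At the last school $s$ on a student's list, fewer than $c[s]$ other applicants have priority at least hers. She is therefore never rejected from it, and is assigned in every weakly stable matching. The claim follows.
\end{proof}

For a distribution of $\xi$, the \emph{probability of a wire} is the probability that its value is 1. By Claim~\ref{cl:sim}, the entries of $\mathbb E[M_\xi]$ for a student are determined by the probability of her wire and, in the exceptional case, the probability of one output $o^\wedge$.

\paragraph{Switches and sorting.}
A \emph{switch} has data inputs $a,b$ and a control pair $\kappa,\bar\kappa$ of complementary values. It consists of four comparators. Two of them are applied to $(a,\kappa)$ and $(b,\bar\kappa)$, and the other two combine their outputs into
\[
a'=(a\vee\kappa)\wedge(b\vee\bar\kappa),\qquad b'=(a\wedge\kappa)\vee(b\wedge\bar\kappa).
\]
Then $(a',b')=(a,b)$ if $\kappa=0$, and $(a',b')=(b,a)$ if $\kappa=1$. Every wire of the switch is a function of $(a,b,\kappa)$.

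We sort wires by insertion. Suppose that $l$ wires, of which $h$ have value 1, have been sorted into $z_j=\mathbf 1[h\ge j]$ for $j=1,\dots,l$, and let $a_0$ be a new wire. For $j=1,\dots,l$, apply a comparator to $(z_j,a_{j-1})$, and call its outputs $z'_j=z_j\vee a_{j-1}$ and $a_j=z_j\wedge a_{j-1}$. Put $z'_{l+1}=a_l$. Then $a_j=a_0\wedge z_j$ for $j\ge1$, so $z'_j=\mathbf 1[h+a_0\ge j]$. Every wire of this stage is a function of $(h,a_0)$.

\paragraph{The block.}
Let $W\ge8$ be a constant power of two, and put $k=4n^2(2m+1)^2$. A \emph{block} is an acyclic network with the following four parts.

\begin{enumerate}
\item \emph{Variables.} Variable $i$ has $2k$ coins. Let $h_i$ be the sum of their bits, and put $x_i=\mathbf 1[h_i>k]$. Sort their outputs $o$, and separately their outputs $\bar o$. This yields wires $\mathbf 1[h_i\ge j]$ and $\mathbf 1[h_i<j]$ for $j=1,\dots,2k$. The $m$ complementary pairs with $j=k+1,\dots,k+m$ are the \emph{control pairs} of $i$. One further comparator computes the \emph{flag}
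\[
F_i=\mathbf 1[h_i\ge k+m+1]\vee\mathbf 1[h_i<k-m]=\mathbf 1[\,|h_i-k|>m\,].
\]
If $F_i=1$, every control pair of $i$ carries $(x_i,1-x_i)$. Complementing all coins of $i$ preserves $F_i$, and it complements $x_i$ when $F_i=1$.

\item \emph{Flags.} A chain of comparators computes $F=F_1\wedge\dots\wedge F_n$.

\item \emph{Dispatcher.} Take a complete binary tree of $W-1$ switches. Each is controlled by a new coin and has a new zero as its second data input. The first data input of the root is $F$, and the outputs of a switch are the first data inputs of its children. The $W$ final outputs start the \emph{tracks} $1,\dots,W$. The dispatcher coins determine an index $\sigma$ such that track $j$ carries $F\wedge\mathbf 1[\sigma=j]$. If these coins are uniform, so is $\sigma$. Let $t$ be the wire that starts track 1.

\item \emph{Program.} Apply the program of Theorem~\ref{thm:barr} for $\varphi$ to tracks $1,\dots,5$. A fixed permutation only renumbers the tracks. A conditional transposition is a switch on the two tracks concerned, controlled by an unused control pair of the variable read. Let $t'$ be the wire on track 1 at the end.
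\end{enumerate}

If $F=0$, all tracks carry 0 throughout. If $F=1$, then at each stage exactly one track carries 1. Its index is the image of $\sigma$ under a permutation that depends only on the stage and on $x$. Consequently
\begin{equation}\label{eq:block}
t=F\wedge\mathbf 1[\sigma=1],\qquad
\begin{cases}
t\wedge t'=0&\text{if }F=1\text{ and }\varphi(x)=1,\\
t'=t&\text{otherwise.}
\end{cases}
\end{equation}

Call a distribution $P$ of the coins of a block \emph{balanced} if the dispatcher coins are uniform and independent of the variable coins, and the law of the variable coins is invariant under complementing all of them at once. For such $P$ we write $\rho=P(F=1)$ and $\tau=\rho/W$. The uniform distribution is balanced. It has $\rho\ge1/2$, because for each variable
\[
P(F_i=0)\le(2m+1)\binom{2k}{k}4^{-k}\le\frac{2m+1}{\sqrt k}=\frac1{2n}.
\]

The next claim says that the dispatcher hides the computation from the individual wires.

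\begin{claim}\label{cl:mask}
Under a balanced distribution, $t$ and $t'$ have probability $\tau$. The probabilities of all wires of the block are determined by the $n$ separate laws of the variables' coin vectors and the joint law of $(F_1,\dots,F_n)$. Under the uniform distribution they can be computed exactly in polynomial time.
\end{claim}
\begin{proof}
A wire of part 1 depends on the coins of one variable. A wire of part 2 depends on the flags. A wire of part 3 depends on $F$ and on the dispatcher coins, which are uniform and independent of $F$.

For part 4, condition on $F=1$. At every stage, the index of the track carrying 1 is uniform and independent of the variable coins, since this is true of $\sigma$ and the program applies a permutation. In particular, $t$ and $t'$ have unconditional probability $\tau$. Now consider a switch with data $(a,b)$ and a control $\kappa$ belonging to variable $i$. Given $F=1$, we have $\kappa=x_i$, which is a fair bit by balance. Given $F=0$, we have $a=b=0$. Hence, for $\gamma\in\{0,1\}$, the triple $(a,b,\kappa)$ takes each of the values $(1,0,\gamma)$ and $(0,1,\gamma)$ with probability $\tau/2$, and the value $(0,0,\gamma)$ with probability $P(\kappa=\gamma)-\tau$. This determines the probabilities of all wires of the switch.

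Under the uniform distribution, each wire of part 1 is a function of a binomial count and at most one further independent bit. The flags are independent, and part 3 has constant size. So all the probabilities are dyadic rationals that can be computed in polynomial time.
\end{proof}

\begin{claim}\label{cl:indep}
Suppose that $\varphi$ is satisfiable. For every balanced $P$ there is a distribution $P'$ that gives every wire of the block the same probability as $P$, and under which $t$ and $t'$ are independent.
\end{claim}
\begin{proof}
Let $\varphi(y^*)=1$. Draw the coins from $P$, and independently draw a vector $y$ as follows. With probability $\tau$ it is uniform on the two constant vectors, and with probability $1-\tau$ it is uniform on $y^*$ and its complement. If $F=0$, keep the coins. If $F=1$, complement all coins of each variable $i$ with $x_i\ne y_i$, so that afterwards $x=y$. Let $P'$ be the resulting distribution.

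The flags and the dispatcher coins have not changed, and the dispatcher coins were not used in the modification. Complementing both $y$ and the original variable coins preserves their joint law and complements the resulting variable coins. So $P'$ is balanced.

Next fix a variable $i$. Condition on $F=1$ and on the unordered pair formed by the coin vector of $i$ and its complement. The modification preserves this pair, and $x_i$ determines which of its two members occurs. Under $P$, the bit $x_i$ is conditionally fair by balance. Under $P'$, it is conditionally fair because $y_i$ is fair and independent of the original coins. So the coin vector of $i$ has the same law under $P$ and $P'$. By Claim~\ref{cl:mask}, all wires keep their probabilities.

Finally, $\varphi(y)=0$ with probability exactly $\tau$. By \eqref{eq:block},
\[
P'(t=t'=1)=P'\bigl(F=1,\ \varphi(x)=0,\ \sigma=1\bigr)=\rho\cdot\tau\cdot\frac1W=\tau^2 .
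\]
Both bits have probability $\tau$, so they are independent.
\end{proof}

\paragraph{The whole network.}
Let $D\ge L\ge2$. Take $L$ disjoint blocks, with distinguished wires $t_j,t'_j$ for $j=1,\dots,L$, and add two parts.
\begin{itemize}
\item The \emph{ring} has nodes $R_1,\dots,R_D$ and wires $f_j$ from $R_j$ to $R_{j+1}$, with indices modulo $D$. For $j>L$, the node $R_j$ is a relay. For $j\le L$, it is a comparator with first input $f_{j-1}$ and output $o^\vee=f_j$. We redirect $t_j$ to be its second input, and its output $o^\wedge$ takes over the former role of $t_j$ in block $j$.
\item The \emph{collector} is a chain of comparators that computes $t'_1\vee\dots\vee t'_L$ and sends this wire to a sink $s^*$.
\end{itemize}
In the least solution, every ring wire has value $t_1\vee\dots\vee t_L$. The output $o^\wedge$ of $R_j$ thus has value $t_j$, and each block computes the same values as it does in isolation. We call $f_1,\dots,f_D$ the \emph{ring students}. In both classes they list exactly two schools.

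\begin{claim}\label{cl:no}
If $\varphi$ is unsatisfiable, every convex combination of the matchings $M_\xi$ is constrained-sd-efficient.
\end{claim}
\begin{proof}
Order the nodes as follows. For $j=1,\dots,L$ in turn, take parts 1--3 of block $j$, then $R_j$, then part 4 of block $j$. Continue with the relays of the ring and the collector, and put all sinks last. With a topological order inside each part, every wire except $f_D$ points forward.

Give the schools other than the sinks values $\omega(s)\in(2,3)$ that strictly decrease along this order, with $g^\vee$ before $g^\wedge$ in class (B). Put $\omega(s^*)=2$, and $\omega(s)=1$ for all other sinks. Let $u_i(s)=\omega(s)$, except that $f_D$ has one additional unit of utility for her home. These utilities are consistent.

In $M_\xi$, all students are assigned and all schools other than the sinks are full. The sink $s^*$ is occupied exactly when some $t'_j$ is 1, and $f_D$ is at her home exactly when all $t_j$ are 0. So the welfare of $M_\xi$ is
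\[
|N|+\sum_{s\text{ not a sink}}(\omega(s)-1)\,c[s]\;+\;(t'_1\vee\dots\vee t'_L)\;+\;1-(t_1\vee\dots\vee t_L).
\]
By \eqref{eq:block}, $t'_j=t_j$ for all $j$ and all $\xi$. The welfare is therefore constant, and Lemma~\ref{lem:welfare} applies.
\end{proof}

\begin{claim}\label{cl:yes}
Suppose that $\varphi$ is satisfiable. Draw the coins of the blocks independently from balanced distributions $P_1,\dots,P_L$ with a common value $\tau>0$, and let $p=\mathbb E[M_\xi]$. Then some ex-post stable $q$ agrees with $p$ for all students outside the ring, and raises the first-choice probability of every ring student from $(1-\tau)^L$ to $1-\tau$. In particular, $q$ sd-dominates $p$.
\end{claim}
\begin{proof}
Let $P'_j$ be given by Claim~\ref{cl:indep}. Draw a bit $\beta$ that equals 1 with probability $\tau$. Given $\beta$, draw the blocks independently, block $j$ from $P'_j$ conditioned on $t_j=\beta$. Let $q$ be the expectation of $M_\xi$ under this distribution. It is ex-post stable.

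Block $j$ has law $P'_j$, so its wires keep their probabilities, as does the output $o^\wedge$ of $R_j$. Since $t'_j$ is independent of $t_j$ under $P'_j$, the bits $t'_1,\dots,t'_L$ are independent with probability $\tau$, whatever the value of $\beta$. This is also their joint law under $P_1\times\dots\times P_L$, so the wires of the collector keep their probabilities too. Thus only the ring wires change, and none of these is an output $o^\wedge$. By Claim~\ref{cl:sim}, $q$ agrees with $p$ for all students outside the ring.

A ring student receives her first choice if all $t_j$ are 0, and her second choice otherwise. This event has probability $(1-\tau)^L$ under $P_1\times\dots\times P_L$. Under the new distribution it is the event $\beta=0$.
\end{proof}

\begin{proof}[Completing the proof of Theorem~\ref{thm:main}]
Choose a power of two $W\ge\max\{8,1/\varepsilon\}$, and put $L=\lceil2W\ln(1/\varepsilon)\rceil$. The number $n_0$ of students outside the ring is polynomial and does not depend on $D$. Put $D=\max\{L,\lceil n_0/\varepsilon\rceil\}$, so that the ring students form at least a $1-\varepsilon$ fraction of all students.

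The DA lottery is $p=\mathbb E[M_\xi]$ for uniform $\xi$. Claim~\ref{cl:mask} gives the probabilities of the wires in the blocks. Each remaining wire is a function of the independent bits $t_1,\dots,t_L$, or of the independent bits $t'_1,\dots,t'_L$, and $L$ is constant. So $p$ can be computed exactly in polynomial time, using Claim~\ref{cl:sim}.

If $\varphi$ is unsatisfiable, Claim~\ref{cl:no} gives case (ii). If it is satisfiable, Claim~\ref{cl:yes} gives case (i), since $1/(2W)\le\tau\le1/W\le\varepsilon$ and $(1-\tau)^L\le e^{-L/(2W)}\le\varepsilon$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:approx}}
\begin{proof}
All ranks lie between 1 and $\ell$, so $p$ is an $\ell$-approximation.

For hardness, take the market of class (A) constructed above. Add $\ell-2$ schools with one seat and strict priorities. Each has a new student who lists only that school and has top priority there. Insert these schools between the two choices of every ring student. They go to the new students in every weakly stable matching, so the weakly stable matchings and the DA outcomes are otherwise unchanged. Choose $D$ so that the ring students still form a $1-\varepsilon$ fraction of all students.

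If $\varphi$ is unsatisfiable, $p$ is the only feasible solution. If $\varphi$ is satisfiable, $p$ has average rank at least $(1-\varepsilon)^2\ell$, whereas $q$ has average rank at most $1+2\varepsilon\ell$. For small enough $\varepsilon$, the ratio of these bounds exceeds $\ell-\delta$. An $(\ell-\delta)$-approximation then differs from $p$ exactly when $\varphi$ is satisfiable.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sample}}
\begin{proof}
Use the network above with $W=8$ and $L=D=2$. The unsatisfiable case is Claim~\ref{cl:no}, so suppose that $\varphi$ is satisfiable.

Call two coin vectors equivalent if, in each of the two blocks, their variable coins are either all equal or all complementary. Every equivalence class has $K=(2\cdot2^7)^2$ members. Call a class \emph{good} if $F=1$ in both blocks; this does not depend on the chosen member. The good classes have total probability at least $1/4$. The uniform distribution on a good class is a product of two balanced distributions with $\rho=1$. By Claim~\ref{cl:yes}, the average of $M_\xi$ over a good class is sd-dominated by an ex-post stable random matching.

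Let $\mathcal H$ be the affine hull of the $T$ sampled matchings, and let $\eta$ be the fraction of coin vectors with $M_\xi\notin\mathcal H$. Among any $T+1$ points of $\mathbb R^E$, those lying outside the affine hull of the others are affinely independent, so there are at most $|E|+1$ of them. Applying this to $T+1$ independent draws gives, by symmetry, $\mathbb E[\eta]\le(|E|+1)/(T+1)$. Put $C=80K$. By Markov's inequality, $\eta<1/(4K)$ with probability at least $9/10$.

In that event some good class has all its matchings in $\mathcal H$, since otherwise $\eta\ge1/(4K)$. Let $\bar p\in\mathcal H$ be the average over this class, and let $\bar q$ be an ex-post stable random matching that sd-dominates $\bar p$. Every sample has positive weight in $\hat p$, so $\hat p$ lies in the relative interior of the convex hull of the samples. Hence $\hat p=\lambda\bar p+(1-\lambda)p'$ for some $\lambda\in(0,1)$ and some $p'$ in that convex hull. Then $\lambda\bar q+(1-\lambda)p'$ is ex-post stable and sd-dominates $\hat p$.
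\end{proof}

\subsection*{Proof of Theorem~\ref{thm:short}}

We reduce from 3-SAT. Given a formula $\psi$ with three literals per clause, we first build a graph $H$ on a vertex set $V\cup\{r\}$, where $V$ is partitioned into triples and some vertices of $V$ are \emph{marked}.
\begin{itemize}
\item Each clause gives a triple, whose vertices are its three literal occurrences.
\item Each pair $\{a,b\}$ of occurrences of complementary literals gives a triple $\{\alpha,\beta,\zeta\}$, with $\zeta$ marked, and the edges $a\alpha$ and $b\beta$. This is the usual disjunction gadget of colouring reductions; compare \cite{GJS}.
\item There are three extra triples, each with one marked vertex.
\item The vertex $r$ is adjacent to all marked vertices. There are no other edges.
\end{itemize}
A \emph{transversal} is an independent set $I\subseteq V$ with exactly one vertex from every triple. It is \emph{clean} if it has no marked vertex.

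\begin{claim}\label{cl:graph}
One can partition $V$ in polynomial time into three transversals, none of which is clean. If $\psi$ is satisfiable, then $V$ has a partition into three transversals, one of which is clean. If some transversal is clean, then $\psi$ is satisfiable.
\end{claim}
\begin{proof}
Give the vertices of each clause triple the colours $1,2,3$ in any order. This extends to every triple $\{\alpha,\beta,\zeta\}$: give $\alpha$ a colour different from that of $a$, give $\beta$ a colour different from those of $b$ and $\alpha$, and give $\zeta$ the remaining colour. Colour the extra triples so that their marked vertices have three different colours. The colour classes form the first partition.

If $\psi$ is satisfiable, give colour 1 to a true literal in each clause. No complementary pair $a,b$ has colour 1 at both ends. If, say, $a$ does not have colour 1, give it to $\alpha$ and complete the triple as before. In the extra triples, give colour 1 to unmarked vertices. Then colour class 1 is clean.

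Conversely, a clean transversal contains $\alpha$ or $\beta$ for each complementary pair $a,b$, so it does not contain both $a$ and $b$. Its literals can therefore all be made true.
\end{proof}

\paragraph{The market.}
All capacities are 1. There is a \emph{triple school} for every triple, and an \emph{edge school} $s_e$ for every edge $e$ of $H$. For each vertex $v$ of $H$, let $d(v)$ be its degree and number its incident edges. For $j=1,\dots,d(v)$, create a school $s_v^j$, a student $v_j$ and a further student $w_v^j$, called a \emph{watcher}. For $v\in V$, add a student $v_0$, and write $s_v^0$ for the school of the triple containing $v$. For $r$, read the indices cyclically, so that $r_0=r_{d(r)}$ and $s_r^{d(r)+1}=s_r^1$. The preferences and priorities are given in Table~\ref{tab:short}. They satisfy the restrictions of the theorem.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
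\toprule
$v_j$: & $s_v^j\succ s_v^{j+1}$ & $v\in V$, $0\le j<d(v)$\\
$v_{d(v)}$: & $s_v^{d(v)}$ & $v\in V$\\
$r_j$: & $s_r^j\succ s_r^{j+1}$ & $1\le j\le d(r)$\\
$w_v^j$: & $s_e\succ s_v^j$ & $e$ is the $j$-th edge at $v\in V\cup\{r\}$\\
\midrule
$s_v^j$: & $[v_{j-1},w_v^j]\succ v_j$ & $v\in V\cup\{r\}$, $1\le j\le d(v)$\\
triple schools: & \multicolumn{2}{l}{all three applicants tied}\\
edge schools: & \multicolumn{2}{l}{both applicants tied}\\
\bottomrule
\end{tabular}
\caption{The market of Theorem~\ref{thm:short}.}
\label{tab:short}
\end{table}

For each edge, fix an endpoint other than $r$ and call it the \emph{lead}. For a transversal $I$, define a matching $M(I)$ as follows.
\begin{itemize}
\item The school $s_e$ goes to the watcher of the lead of $e$ if the lead is in $I$, and to the watcher of the other endpoint otherwise. The remaining watchers are unassigned.
\item For $v\in I$, every $v_j$ receives her first choice. For $v\in V\setminus I$, student $v_j$ receives $s_v^{j+1}$ if $j<d(v)$, and $v_{d(v)}$ is unassigned.
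\item All $r_j$ receive their first choices if $I$ is clean, and their second choices otherwise.
\end{itemize}
Every school is full in $M(I)$. As $I$ is independent, all watchers of a vertex $v\in I$ are assigned. All watchers of $r$ are assigned exactly when $I$ is clean.

\begin{claim}\label{cl:DA}
$M(I)$ is the DA outcome obtained by breaking all ties with one order of the students.
\end{claim}
\begin{proof}
Order the students as follows: the $v_0$ with $v\in I$, the other non-watchers, the watchers assigned in $M(I)$, and the remaining watchers. The triple schools and edge schools receive all their applications in the first round, and choose as in $M(I)$. After tie-breaking, $v_{j-1}$ has top priority at $s_v^j$.

For $v\in I$, no student $v_j$ and no watcher of $v$ is ever rejected. For $v\in V\setminus I$, student $v_0$ moves to $s_v^1$, which sends $v_1$ to $s_v^2$, and so on. Any watcher of $v$ who applies to these schools is eventually rejected. If $I$ is clean, no watcher applies to a school $s_r^j$, and the $r_j$ keep their first choices. Otherwise a watcher displaces some $r_j$, and the rejections travel around the cycle until every $r_j$ holds her second choice.
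\end{proof}

Let $I_1,I_2,I_3$ be the first partition in Claim~\ref{cl:graph}, and put $p=\frac13\bigl(M(I_1)+M(I_2)+M(I_3)\bigr)$. Under $p$, every $r_j$ receives her second choice with certainty.

\begin{claim}
If $\psi$ is satisfiable, then $p$ is not constrained-sd-efficient.
\end{claim}
\begin{proof}
Let $J_1,J_2,J_3$ be a partition into transversals with $J_1$ clean, and let $q$ be the average of $M(J_1),M(J_2),M(J_3)$. It is ex-post stable by Claim~\ref{cl:DA}. For each student other than the $r_j$, the assignment in $M(I)$ depends only on whether one particular vertex belongs to $I$. That vertex lies in exactly one member of either partition, so $p$ and $q$ agree for this student. Each $r_j$ is always assigned under $q$ and receives her first choice with probability at least $1/3$. So $q$ sd-dominates $p$.
\end{proof}

\begin{claim}
If an ex-post stable $q$ sd-dominates $p$, then $\psi$ is satisfiable.
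\end{claim}
\begin{proof}
All schools are full under $p$, and no student's probability of being assigned can fall. Hence all schools are full under $q$, and every student is assigned with the same probability as under $p$.

A triple school or an edge school is the first choice of all its applicants. None of its probabilities can fall, so $q$ and $p$ agree there. In particular, no watcher receives her second choice under $q$. Now let $v\in V$ and $j<d(v)$, and suppose that $q$ and $p$ agree on $(v_j,s_v^j)$, as they do for $j=0$. They then agree on $(v_j,s_v^{j+1})$, by the total probability of $v_j$. They also agree on $(v_{j+1},s_v^{j+1})$, because that school is full and never holds its watcher. By induction, $q$ differs from $p$ only for the students $r_j$.

So a decomposition of $q$ contains a weakly stable matching $M$ in which some $r_j$ has her first choice. In $M$, all schools are full, no watcher has her second choice, and all students $r_j$ are assigned. Since $r_j$ holds $s_r^j$, student $r_{j-1}$ must hold $s_r^{j-1}$. Continuing around the cycle, every $r_j$ holds her first choice. By stability, every watcher of $r$ then holds her edge school.

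Let $I=\{v\in V: M(v_0)=s_v^0\}$. This set has exactly one vertex in each triple. We show that $v\notin I$ whenever $v\in V$ has an unassigned watcher $w_v^j$. By stability, $s_v^j$ holds $v_{j-1}$. If $j\ge2$, the full school $s_v^{j-1}$ then holds neither $v_{j-1}$ nor its watcher, so it holds $v_{j-2}$. Repeating this, $v_0$ holds $s_v^1$, and $v\notin I$.

Every edge of $H$ has an unassigned watcher, so $I$ is independent. On an edge between $r$ and a marked vertex, the unassigned watcher belongs to the marked vertex. Thus $I$ is a clean transversal, and $\psi$ is satisfiable by Claim~\ref{cl:graph}.
\end{proof}

The last two claims show that $p$ is constrained-sd-efficient exactly when $\psi$ is unsatisfiable. This proves Theorem~\ref{thm:short}.\qed

\end{document}
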